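# The Exact Trade-off Between Samples and Rounds in Sparse Phase Retrieval

Claude

*Autonomous unpublished manuscript*

**Abstract**—Most practical algorithms for sparse phase retrieval alternate between computations on single columns of the sensing matrix and short global summaries, such as a matrix–vector product or a list of the best-scoring columns. We determine the sample complexity of this entire class, as a function of the energy profile of the signal and the number $r$ of rounds. When $\log k=o(\log n)$, the result includes the leading constant. The lower bound is unconditional, holds without noise, and allows unlimited computation within each round. A pursuit algorithm that knows neither the sparsity nor the profile attains it. It follows that flat signals need $(2+o(1))k^2\log n$ samples, that the bound of generalized Exponential Spectral Pursuit has the optimal order for two rounds, and that every further round lowers the sample exponent for power-law signals.

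**Index Terms**—Sparse phase retrieval, sample complexity, signal structure, round complexity, unconditional lower bounds.

## I. Introduction

Sparse phase retrieval asks for a $k$-sparse vector $\mathbf x\in\mathbb C^n$, given

$$\mathbf y=|\mathbf A\mathbf x|, \tag{1}$$

where $\mathbf A\in\mathbb C^{m\times n}$ has independent standard complex Gaussian entries. We normalize $\|\mathbf x\|=1$. Order $k\log n$ samples allow stable recovery when computation is free [1], [2], whereas the classical efficient methods use order $k^2\log n$ [3]–[6]. The loss occurs in the initialization stage, which must find a unit vector $\mathbf z$ with $|\mathbf z^*\mathbf x|$ close to one.

Uneven signals are easier. Let $w_1\ge\dots\ge w_k>0$ be the squared magnitudes of the nonzero entries, and put

$$W(p)=w_1+\dots+w_p,\qquad s(p)=1/W(p),\qquad W(0)=0.$$

Methods anchored at the largest entry use about $ks(1)\log n$ samples [7]–[9]. Xu, Zhang and Wang [1] anchor at $p$ entries. Their generalized Exponential Spectral Pursuit (gESP) succeeds with

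$$m\gtrsim \min_{p\le k}\max\{p^2s^2(p),\,ks(p)\}\log n, \tag{2}$$

which has order $k\log n$ when $s(\lceil\sqrt k\rceil)=O(1)$. For the related problem of sparse PCA, Xu, Wang and Eldar [10] later enlarged the support repeatedly and obtained

$$m\gtrsim\max_{p\le k}\,p\,s^2(p)\log n. \tag{3}$$

These are guarantees for particular algorithms. They do not say whether the condition at $\sqrt k$ is necessary, whether a better score could replace further iterations, or whether some other greedy or gradient method avoids the factor $k^2$ for flat signals.

We answer these questions for *column-separable* algorithms (Definition 1). In each round, every column of $\mathbf A$ computes an arbitrary message, and the messages are merged into a short public summary. We give an explicit quantity $\Lambda_r$ such that the threshold for $r$ rounds is

$$m=(1+o(1))\,\Lambda_r\log n,$$

provided $\Lambda_r\to\infty$ and $\log k=o(\log n)$. The order remains correct when $k$ is a small power of $n$. For signals that cannot be well approximated by $o(k)$ entries, the consequences are as follows.

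1. A flat signal has threshold $2k^2\log n$, and iterating does not lower it.
2. The bound (2) has the optimal order among all two-round algorithms.
3. The bound (3) has the optimal order for many rounds. Thus $O(k\log n)$ samples suffice exactly when $s(p)=O(\sqrt{k/p})$ uniformly in $p$.
4. For $w_j\propto j^{-1/2}$, the sample complexity of $r$ rounds is $\Theta(k^{1+1/(2r-1)}\log n)$.

Section II defines the class and presents the algorithm. Section III states the results, and Section IV discusses them. Section V proves them from four propositions, which are established in the appendices. Section VI concludes.

## II. Algorithms

We write $\mathbf A_j$ for column $j$ of $\mathbf A$. A subscript $S$ denotes a subvector or principal submatrix, padded with zeros when needed. Logarithms are natural, and $\mathrm{TV}$ is total variation distance. The notation $1\pm\gamma$ stands for a number in $[1-\gamma,1+\gamma]$. We measure accuracy by $|\mathbf z^*\mathbf x|^2$. For unit vectors, the squared distance up to a global phase is $2-2|\mathbf z^*\mathbf x|$.

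### A. Prior work

The following definition isolates what the existing fast methods have in common. It is a multi-round version, with the data split by columns, of the aggregation model of Feldman *et al.* [18].

**Definition 1.** A *column-separable algorithm* with $r$ rounds and bandwidth $B$ operates as follows. The vector $\mathbf y$ and a random seed are public. In round $t$, given the earlier summaries $\tau_{<t}$, it publishes

$$\tau_t=\bigoplus_{j=1}^n\phi_{t,j}(\mathbf A_j,\mathbf y,\tau_{<t})\in\{0,1\}^B.$$

The maps $\phi_{t,j}$ are arbitrary measurable maps into $\{0,1\}^B$. The operation $\oplus$ is any commutative and associative operation on that set, and may depend on the public data. The output is a unit vector computed arbitrarily from the public data. We call $(\tau_1,\dots,\tau_r)$ the *transcript*.

For a public vector $\boldsymbol\xi$, column $j$ can compute $\mathbf A_j^*\boldsymbol\xi$ and any coordinatewise update without communication. A product $\mathbf A\mathbf v$, a norm or an inner product is one summation in fixed-point arithmetic. Selecting the $q$ best-scoring columns, together with their entries, is also one round, because top-$q$ lists can be merged.

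The class therefore contains finite-precision implementations of thresholded Wirtinger flow, SPARTA, CoPRAM, Hadamard Wirtinger flow and the truncated power method [4]–[8]. It also contains message passing with coordinatewise denoisers. Diagonal screening uses one round. The methods ESP [9] and gESP use two, since their eigenvector steps involve only published columns. If a method ends with a dense unit vector, one more round can publish its $k/\varepsilon^2$ largest entries, which loses at most $\varepsilon$ in $|\mathbf z^*\mathbf x|$.

Earlier evidence for a quadratic barrier comes from a particular relaxation [3], from average-case reductions for noisy models [12], [13], and from low-degree polynomials [14]. Memory lower bounds are known for related detection problems [17].

The closest lower bounds are those of Celentano, Montanari and Wu [15], [16], who identify the best first-order method iteration by iteration. They take $k$, $m$ and $n$ proportional, with a fixed number of iterations and Lipschitz updates. That regime does not distinguish $k$ from $k^{4/3}$ or $k^2$. At the level of constants, Xu and Eldar [11] optimize the weights used in diagonal screening. Truong and Scarlett [21] use information densities to study support recovery with unrestricted computation.

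### B. Score Pursuit

Suppose a unit vector $\mathbf e$ satisfies $\mathbf e^*\mathbf x=\sqrt\omega$ with $0\le\omega<1$. An entry $h$ of $\mathbf A\mathbf e$ and the corresponding measurement obey

$$y=|\sqrt\omega\,h+\sqrt{1-\omega}\,g|, \tag{4}$$

where $h$ and $g$ are independent standard complex Gaussians. The undiscovered support columns are correlated with $g$, so we compare them with its posterior mean.

Let $R(t)=2I_1(t)/(tI_0(t))$, with $R(0)=1$, where $I_l$ is the modified Bessel function. Lemma 1 shows that $\mathbb E[g\mid h,y]=\sqrt{\omega(1-\omega)}\,\varphi_\omega(h,y)$, where

$$\varphi_\omega(h,y)=\frac{h}{1-\omega}\left[\frac{y^2}{1-\omega}\,R\!\left(\frac{2\sqrt\omega\,y|h|}{1-\omega}\right)-1\right]. \tag{5}$$

A support column also has a slightly altered variance given $\mathbf y$. Our score combines these two effects.

The algorithm has tuning constants $\gamma,\kappa,K>0$ and $\bar\eta<1$. It uses the cutoff $\chi(t)=\min\{1,(K+1-t)_+\}$, the weights $b_i=(y_i^2-1)\chi(y_i)$, and the exponential spectrum of [1], [9],

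$$\mathbf Z=\frac4m\,\mathbf A^*\operatorname{diag}\!\big(\tfrac12-e^{-y_i^2}\big)\mathbf A .$$

> **Algorithm 1: Score Pursuit**
>
> **Input:** $\mathbf A$, $\mathbf y$, and the number of rounds $r$. Set $S=\emptyset$ and repeat Steps 1–3 at most $r$ times.
>
> **Step 1:** If $S=\emptyset$, set $\boldsymbol\xi=0$. Otherwise let $\mathbf e$ be a unit leading eigenvector of $\mathbf Z_S$, and let $\hat\omega$ be its eigenvalue clipped to $[0,\bar\eta]$. With $\mathbf h=\mathbf A\mathbf e$, set $\xi_i=\varphi_{\hat\omega}(h_i,y_i)\,\chi(|h_i|+y_i)$.
>
> **Step 2:** For each $j\notin S$, with $0/0=0$, compute
> $$U_j=\frac{\mathbf A_j^*\boldsymbol\xi}{\|\boldsymbol\xi\|},\qquad V_j=\frac{\sum_i b_i(|A_{ij}|^2-1)}{\|\mathbf b\|},\qquad T_j=|U_j|^2+\frac{V_j^2}{2}.$$
>
> **Step 3:** Let $S^+=S\cup\{j\notin S:T_j\ge(1+\gamma)\log n\}$. If $|S^+|\le\kappa m/\log n$, replace $S$ by $S^+$. Otherwise stop.
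>
> **Output:** A unit leading eigenvector $\mathbf z$ of $\mathbf Z_S$, or any unit vector if $S=\emptyset$.

A round costs $O(mn)$ operations and one small eigenvector computation. Its summary is the list of passing columns, truncated once it exceeds the cap. With entries rounded to $O(\log n)$ bits, the bandwidth is $O(m^2)$.

For linear measurements, stagewise thresholding appears in StOMP [19] and in the successive decoder of Joseph and Barron [20]. The latter also tracks the decoded energy by a scalar recursion, as we do in Lemma 2.

## III. Theoretical Analysis

### A. Preliminary

With the expectation taken under (4), define

$$J(\omega)=\omega\,\mathbb E|\varphi_\omega(h,y)|^2,\qquad \Delta(\omega,w)=wJ(\omega)+\frac{w^2}{2}. \tag{6}$$

The function $J$ is nondecreasing, and $J(\omega)/\omega\to1$ as $\omega\to0$ (Lemma 1). To leading order, $\Delta(\omega,w)$ is the information per sample in a column of weight $w$, once columns of total weight $\omega$ are known. The results below say that such a column can be found exactly when $m\Delta(\omega,w)$ exceeds $\log n$.

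**Definition 2.** For a target accuracy $\eta\in(0,1)$, let $k_\eta$ be the least $p$ with $W(p)\ge\eta$. Set

$$\Lambda_r=\Lambda_r(\mathbf x,\eta)=\min_{\substack{0=p_0<p_1<\dots<p_u=k_\eta\\ u\le r}}\ \max_{1\le t\le u}\ \frac1{\Delta\big(W(p_{t-1}),\,w_{p_t}\big)}. \tag{7}$$

We also use three elementary facts. The function $s(p)$ is nonincreasing, $ps(p)$ is nondecreasing, and $w_p\le 1/(ps(p))$.

### B. Theoretical results for sample complexity

Fix $\eta,\varepsilon\in(0,1)$. In both theorems, $c,C>0$ and the tuning constants depend only on $\eta$ and $\varepsilon$.

**Theorem 1 (achievability).** Let $\mathbf x$ be any $k$-sparse unit vector. Suppose that $k,m\le n^c$ and

$$m\ge\max\{(1+\varepsilon)\Lambda_r,\ C\}\log n .$$

With probability at least $1-Cn^{-c}$, Algorithm 1 returns $\mathbf z$ with $|\mathbf z^*\mathbf x|^2\ge\eta-\varepsilon$. This remains true if it is stopped after $\min\{r,\lceil C\log m\rceil\}$ rounds.

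**Theorem 2 (converse).** Fix the nonzero values of a $k$-sparse unit vector, and place them at uniformly random positions to form $\mathbf x$. Suppose that $k,r,B\le n^c$, that $\Lambda_r\ge C$, and that

$$m\le(1-\varepsilon)\Lambda_r\log n .$$

Then every column-separable algorithm with $r$ rounds and bandwidth $B$, even one that knows the nonzero values, satisfies

$$\mathbb P\big(|\mathbf z^*\mathbf x|^2\ge\eta+\varepsilon\big)\le Cn^{-c}.$$

**Remark 1.** Theorem 2 uses no hardness conjecture, and the summaries carry no added noise. It also holds when $\mathbf y$ passes through any noise channel, because the algorithm could simulate that channel itself. Theorem 1 reuses all samples in every round.

The order of $\Lambda_r$ can be written in terms of $s$ alone. Define

$$\Gamma_r=\min_{1\le p_1\le\dots\le p_r=k}\max\Big\{p_1^2s^2(p_1),\ \max_{2\le t\le r}p_t\,s(p_t)\,s(p_{t-1})\Big\}. \tag{8}$$

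**Corollary 1.** There are constants $c_\eta,C_\eta>0$ such that, for every signal and every $r$,

$$c_\eta\,(k_\eta/k)^2\,\Gamma_r\le\Lambda_r\le C_\eta\Gamma_r .$$

Moreover,

$$\Gamma_1=k^2,\qquad \Gamma_2=\min_{p\le k}\max\{p^2s^2(p),ks(p)\},\qquad \Gamma_r\ge\max_{p\le k}ps^2(p).$$

The last inequality is tight within a factor of $2$ when $r\ge1+\lceil\log_2k\rceil$.

**Corollary 2.** Let $w_j\propto j^{-\alpha}$ for $j\le k$, where $0<\alpha<1$, and put $\beta=\alpha/(1-\alpha)$. With constants depending only on $\alpha$ and $\eta$,

$$\Lambda_r=\Theta\big(k^{1+\theta_r}\big),\qquad \theta_r=\frac1{1+2\sum_{t=1}^{r-1}\beta^t}.$$

## IV. Discussion

### A. Conditions for optimal sample complexity

Suppose $k_\eta=\Theta(k)$, so that $k$ reflects the number of entries needed to approximate the signal. By Corollary 1, the $r$-round sample complexity is $\Theta(\Gamma_r\log n)$.

For $r=2$, this is exactly (2). No other spectrum, score or treatment of the selected columns improves the order of gESP within two rounds.

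The condition $s(\lceil\sqrt k\rceil)=O(1)$ of [1] is also necessary for two rounds to reach $O(k\log n)$. Indeed, $\Gamma_2=O(k)$ gives a $p$ with $s(p)=O(1)$ and $ps(p)=O(\sqrt k)$. The condition then follows from monotonicity of $s$ if $p\le\lceil\sqrt k\rceil$, and from monotonicity of $ps(p)$ otherwise.

With logarithmically many rounds, the necessary and sufficient condition becomes $s(p)=O(\sqrt{k/p})$. Allowing $n^c$ rounds does not enlarge this class.

**Example 1 (flat signals).** If $w_j=1/k$ for all $j$, the first term of every chain in (7) is $2k^2$, and the chain of length one attains that value. Hence $\Lambda_r=2k^2$ for all $r$ and $\eta$. For large $k$, one round gives correlation arbitrarily close to one above $2k^2\log n$ samples. Below that threshold, $n^c$ rounds give correlation arbitrarily close to zero.

### B. Strict benefit of each additional round

In Corollary 2, $\theta_r$ decreases strictly with $r$. The table lists the resulting order of $m/\log n$.

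| $\alpha$ | $r=1$ | $r=2$ | $r=3$ | $r=4$ | many rounds |
|---|---|---|---|---|---|
| $1/3$ | $k^2$ | $k^{3/2}$ | $k^{7/5}$ | $k^{15/11}$ | $k^{4/3}$ |
| $1/2$ | $k^2$ | $k^{4/3}$ | $k^{6/5}$ | $k^{8/7}$ | $k$ |
| $2/3$ | $k^2$ | $k^{6/5}$ | $k^{14/13}$ | $k^{30/29}$ | $k$ |

To reach $O(k\log n)$ samples, $\Theta(\log k)$ rounds are necessary and sufficient when $\alpha=1/2$. For $1/2<\alpha<1$, the number is $\Theta(\log\log k)$.

### C. Scope

Theorem 2 is not a lower bound against all polynomial-time algorithms. It does not cover methods that inspect every pair of columns, such as entrywise covariance thresholding or lifted semidefinite programs. Some limit on bandwidth is unavoidable, since an algorithm that publishes all of $\mathbf A$ may use exhaustive search. Both theorems require $k$ to be at most a small power of $n$. As in [1], they concern initialization to constant accuracy.

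## V. Proof

We first fix the tuning constants. Put $\bar\eta=(1+\eta)/2$. By Lemma 1, there are $0<c_J\le1\le C_J$ with

$$c_J\,\omega\le J(\omega)\le C_J\,\omega\qquad(0\le\omega\le\bar\eta). \tag{9}$$

Set $\kappa=2C_J$. Since $J(\omega)/\omega$ is continuous and positive, we can choose $0<\gamma\le\varepsilon/24$ with $(1+3\gamma)\eta\le\bar\eta$ and

$$J((1+3\gamma)\omega)\le(1+\varepsilon/3)J(\omega)\qquad(0\le\omega\le\eta). \tag{10}$$

We then take $K$ large, and finally $C$ large and $c$ small. The symbol $C'$ denotes constants that may depend on $\eta,\varepsilon,\gamma,K$, but not on $c$ or $C$. We may assume that $n$ is large.

Write $\lambda=m/\log n$. For $\mu>0$, define the nondecreasing map

$$\Phi_\mu(\omega)=\sum_{j\le k}w_j\,\mathbf 1\{\mu\Delta(\omega,w_j)\ge1\}\quad(\omega<1),\qquad\Phi_\mu(1)=1.$$

The first two propositions hold under the hypotheses of Theorem 1.

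**Proposition 1.** With probability at least $1-C'n^{-c}$, no index outside $\operatorname{supp}(\mathbf x)$ ever passes the test in Step 3.

**Proposition 2.** With probability at least $1-C'n^{-c}$, the following holds for every $S\subseteq\operatorname{supp}(\mathbf x)$ whose energy $E=\|\mathbf x_S\|^2$ satisfies $E\le\eta$ and $|S|\le\kappa\lambda E^2$. Let $S^+$ consist of $S$ and the support indices that pass the test, and put $E^+=\|\mathbf x_{S^+}\|^2$. Then

$$E^+\ge\Phi_{\lambda/(1+\varepsilon)}\big((1+3\gamma)E\big)-\gamma E, \tag{11}$$

$$|S^+|\le(1+\gamma)|S|+\kappa\lambda E^+(E^+-E). \tag{12}$$

For the converse, let $Q$ be the standard complex Gaussian law on $\mathbb C^m$. Let $v_1,\dots,v_k$ be the nonzero values of the signal, with $|v_i|^2=w_i$. Independently draw columns $X_1,\dots,X_k$ and $G_1,\dots,G_n$ from $Q$, and a uniform injection $\pi:[k]\to[n]$. Put $\mathbf y=|\sum_iv_iX_i|$.

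For $H\subseteq[k]$, let $\mathbf A^H$ have column $X_i$ at position $\pi(i)$ for $i\in H$, and column $G_j$ at every other position $j$. The true input is $(\mathbf A^{[k]},\mathbf y)$. Let $L_{i,H}$ be the density, relative to $Q$, of the conditional law of $X_i$ given $(\mathbf y,X_H)$.

**Proposition 3.** Let $\emptyset=H_0\subseteq H_1\subseteq\dots\subseteq H_r\subseteq[k]$. Suppose that, whenever $1\le t\le r$ and $i\notin H_t$, the density $L_{i,H_{t-1}}$ exists and

$$\mathbb P\big(L_{i,H_{t-1}}(X_i)>L_0\big)\le\delta_0.$$

Consider any deterministic column-separable algorithm with $r$ rounds and bandwidth $B$. For every integer $1\le N\le n-k$, the laws of $(\mathbf y,X,\pi,\text{transcript})$ on $\mathbf A^{[k]}$ and on $\mathbf A^{H_r}$ differ in total variation by at most

$$r\left(\sqrt{\frac{rB(N+k)}{n-k}}+k\delta_0+k\sqrt{\frac{rBL_0}{N}}\right). \tag{13}$$

This is the main step. Its hypothesis concerns one hidden column at a time, although the hidden columns jointly satisfy $m$ exact equations.

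**Proposition 4.** There is $\Delta_0=\Delta_0(\eta,\varepsilon)>0$ with the following property. Let $\omega=\sum_{l\in H}w_l\le\eta$ and $i\notin H$. If $\Delta(\omega,w_i)\le\Delta_0$ and $m\Delta(\omega,w_i)\le(1-\varepsilon/2)\log n$, then $L_{i,H}$ exists and

$$\mathbb P\big(L_{i,H}(X_i)>n^{1-\varepsilon/4}\big)\le n^{-\varepsilon^2/100}.$$

**Proof of Theorem 1.** Work on the events of Propositions 1 and 2 and Lemma 3. Let $\Phi=\Phi_{\lambda/(1+\varepsilon)}$, $\omega_0=0$ and $\omega_t=\Phi(\omega_{t-1})$. Lemma 2 gives $\omega_r\ge\eta$. Every $a\in[0,\eta)$ lies in some interval $[\omega_t,\omega_{t+1})$, and hence $\Phi(a)\ge\omega_{t+1}>a$.

Let $S^t$ be the selected set after $t$ rounds, let $E_t$ be its energy, and put $a_t=(1+3\gamma)E_t$. We claim that, up to and including the first time $t^*$ with $a_{t^*}\ge\eta$,

$$a_t\ge\omega_t,\qquad |S^t|\le\kappa\lambda E_t^2. \tag{14}$$

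This is true at $t=0$. Suppose it holds at $t$ and $a_t<\eta$. By (11) and $\Phi(a_t)>a_t$,

$$E^+\ge(1+2\gamma)E_t,\qquad (1+3\gamma)E^+\ge E^++\gamma E_t\ge\Phi(a_t)\ge\omega_{t+1}.$$

By (12),

$$|S^+|\le\kappa\lambda E_tE^++\kappa\lambda E^+(E^+-E_t)=\kappa\lambda(E^+)^2\le\kappa\lambda .$$

The update is therefore accepted, and (14) holds at $t+1$.

It follows that $t^*\le r$. Also $E_1\ge\Phi(0)>0$, so (14) gives $E_1\ge(\kappa\lambda)^{-1/2}$. The energy then grows by a factor of at least $1+2\gamma$ per round, so $t^*\le C'\log m$.

The final set $S$ contains $S^{t^*}$, lies in the support, and has size at most $\kappa\lambda$. Lemma 3(a) gives $\|\mathbf Z_S-\mathbf x_S\mathbf x_S^*\|\le C'\sqrt c$. Hence

$$|\mathbf z^*\mathbf x|^2\ge\|\mathbf x_S\|^2-2C'\sqrt c\ge\frac{\eta}{1+3\gamma}-2C'\sqrt c\ge\eta-\varepsilon.\qquad\blacksquare$$

**Proof of Theorem 2.** Condition on the random seed. Put $\mu=(1-\varepsilon/2)\Lambda_r$, $\omega_0=0$ and $\omega_t=\Phi_\mu(\omega_{t-1})$. The sets

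$$H_t=\{i:\mu\Delta(\omega_{t-1},w_i)\ge1\}$$

are nested, and $H_t$ has energy $\omega_t$. Lemma 2 gives $\omega_r<\eta$.

If $i\notin H_t$, then $\Delta(\omega_{t-1},w_i)<1/\mu\le\Delta_0$. Also $m/\mu\le(1-\varepsilon/2)\log n$. By Proposition 4, we may apply Proposition 3 with

$$L_0=n^{1-\varepsilon/4},\qquad\delta_0=n^{-\varepsilon^2/100},\qquad N=\lceil n^{1-\varepsilon/8}\rceil.$$

The bound (13) is then $O(n^{3c-\varepsilon^2/100})$, which is $O(n^{-c})$ for $c\le\varepsilon^2/400$.

It remains to examine the algorithm on $\mathbf A^{H_r}$. Given $\pi|_{H_r}$, its output is independent of the positions $D=\pi([k]\setminus H_r)$. Thus $\mathbb E\|\mathbf z_D\|^2\le k/(n-k)$. Since $|\mathbf z^*\mathbf x|\le\sqrt\eta+\|\mathbf z_D\|$, the event $|\mathbf z^*\mathbf x|^2\ge\eta+\varepsilon$ forces $\|\mathbf z_D\|\ge\varepsilon/3$. Markov's inequality completes the proof. $\blacksquare$

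**Proof of Corollary 1.** For the upper bound, take an optimal chain in (8), and iterate $\Phi_\mu$ from zero with $\mu=C_\eta\Gamma_r$. The entries of weight at least $(1-\eta)/(p_ts(p_t))$ carry energy at least $\eta W(p_t)$.

For large $C_\eta$, these entries satisfy $\mu w^2/2\ge1$ when $t=1$. By (9), they satisfy $\mu wJ(\eta W(p_{t-1}))\ge1$ when $t\ge2$. Induction gives $\omega_t\ge\eta W(p_t)$. So $\omega_r\ge\eta$, and Lemma 2 gives $\Lambda_r\le\mu$.

For the lower bound, take an optimal chain in (7). Its first term is $2/w_{p_1}^2\ge p_1^2s^2(p_1)$. For $t\ge2$ we have $w_{p_t}\le W(p_{t-1})<\eta$, so by (9) the $t$-th term is at least $p_ts(p_t)s(p_{t-1})/(2C_J)$. Replacing the last index $k_\eta$ by $k$ multiplies the last of these expressions by at most $(k/k_\eta)^2$. Padding the chain with copies of $k$ adds terms equal to $k$, which do not raise the maximum.

The formulas for $\Gamma_1$ and $\Gamma_2$ are immediate. For any chain in (8), an index $p\le p_1$ has $ps^2(p)\le p_1^2s^2(p_1)$. An index $p_{t-1}<p\le p_t$ has $ps^2(p)\le p_ts(p_t)s(p_{t-1})$. This proves $\Gamma_r\ge\max_pps^2(p)$. The chain $p_t=\min\{2^{t-1},k\}$ satisfies $s(p_{t-1})\le2s(p_t)$, which proves tightness. $\blacksquare$

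**Proof of Corollary 2.** Here $s(p)=\Theta((k/p)^{1-\alpha})$ and $k_\eta=\Theta(k)$, so it suffices to evaluate $\Gamma_r$. Put $q_t=(k/p_t)^\alpha$, so that $q_r=1$. Up to constants depending on $\alpha$, the terms of (8) are $k^2/q_1^2$ and $kq_{t-1}^{1/\beta}/q_t$.

If all of these are at most $kM$, then $q_{t-1}\le(Mq_t)^\beta$, and therefore $k\le Mq_1^2\le M^{1/\theta_r}$. Conversely, take $M=k^{\theta_r}$ and $q_{t-1}=(Mq_t)^\beta$. Every term then equals $kM$. The resulting $p_t$ are increasing, and $p_1\ge1$ because $q_1^2=k^{1-\theta_r}$ and $\theta_r\ge1-2\alpha$. Rounding them up changes each term by a bounded factor. $\blacksquare$

## VI. Conclusion

For column-separable algorithms, one rule determines the cost of initialization. A column becomes available when its information, given the columns already found, exceeds $\log n$. This rule gives the sharp threshold (7) and identifies diagonal screening and gESP as the first two levels of a strict hierarchy. Extending the converse to bandwidth close to $n$, or to messages computed from pairs of columns, remains open.

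## Appendix A: Basic Tools and Lemmas

**Lemma 1.** Under (4), $\mathbb E[g\mid h,y]=\sqrt{\omega(1-\omega)}\,\varphi_\omega(h,y)$. The function $J$ is nondecreasing. The ratio $J(\omega)/\omega$ extends to a continuous positive function on $[0,1)$, with value $1$ at zero. For $\omega\le\bar\eta$, both $\mathbb E[g\mid h,y]$ and $\mathbb E[g^2\mid h,y]$ have $L^3$ norm at most $C'\sqrt\omega$.

*Proof.* Put $u=\sqrt\omega h+\sqrt{1-\omega}g$ and $\nu=2\sqrt\omega\,y|h|/(1-\omega)$. Given $(h,y)$, the angle $\vartheta$ between $u$ and $h$ has density proportional to $e^{\nu\cos\vartheta}$. Hence

$$\mathbb E[u^l\mid h,y]=\Big(\frac{yh}{|h|}\Big)^l\,\frac{I_l(\nu)}{I_0(\nu)},\qquad l=1,2.$$

Substituting $g=(u-\sqrt\omega h)/\sqrt{1-\omega}$ gives the first formula. The inequalities $0\le I_2(\nu)\le I_1(\nu)\le\nu I_0(\nu)/2$ give both $L^3$ bounds, as well as

$$|\varphi_\omega(h,y)|\le (1-\omega)^{-2}\,|h|(1+y^2). \tag{15}$$

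By dominated convergence, $\mathbb E|\varphi_\omega|^2$ is continuous in $\omega$. It is positive because $\varphi_\omega\ne0$ for $h\neq0$ and small $y$. It equals $1$ at zero because $\varphi_0=h(y^2-1)$.

For monotonicity, let $(\mathcal B_t)$ be standard complex Brownian motion with filtration $(\mathcal F_t)$. Put $y=|\mathcal B_1|$ and $D_\omega=(\mathcal B_1-\mathcal B_\omega)/(1-\omega)$. Then $J(\omega)=\mathbb E|\mathbb E[D_\omega\mid\mathcal F_\omega,y]|^2$. For $\omega<\omega'$, the Brownian bridge formula gives $\mathbb E[D_{\omega'}\mid\mathcal F_\omega,\mathcal B_1]=D_\omega$. Thus $\mathbb E[D_\omega\mid\mathcal F_\omega,y]$ is a martingale in $\omega$, and its second moment is nondecreasing. $\blacksquare$

**Lemma 2.** Let $\omega_0=0$ and $\omega_t=\Phi_\mu(\omega_{t-1})$. This sequence is nondecreasing, and $\omega_r\ge\eta$ if and only if $\mu\ge\Lambda_r$.

*Proof.* The function $\Delta$ is nondecreasing in both arguments. So the sequence is nondecreasing, and $\omega_t=W(q_t)$, where $q_t$ is the largest index with $\mu\Delta(\omega_{t-1},w_{q_t})\ge1$, or zero if there is none.

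If $\mu\ge\Lambda_r$, induction along an optimal chain gives $q_t\ge p_t$, so $\omega_r\ge\eta$. Conversely, let $u\le r$ be the first time with $\omega_u\ge\eta$. The $q_t$ increase strictly until then. The chain $0,q_1,\dots,q_{u-1},k_\eta$ has value at most $\mu$ in (7). $\blacksquare$

For a fixed unit vector $\mathbf e$ and $\hat\omega\in[0,\bar\eta]$, define $\boldsymbol\xi$ as in Step 1, and put $\mathbf F=\mathbf A^*\boldsymbol\xi/m$. Expectations below are taken with $(\mathbf e,\hat\omega)$ held fixed.

**Lemma 3.** Assume the hypotheses of Theorem 1, and put $\ell=c\log n$. With probability at least $1-C'n^{-c}$, the following bounds hold simultaneously. They cover all $1\le p\le m/\ell$, all $S,S'\subseteq\operatorname{supp}(\mathbf x)$ of size at most $p$, all unit $\mathbf e$ supported on $S$, all $\hat\omega\in[0,\bar\eta]$, and all $j\in\operatorname{supp}(\mathbf x)$.

(a) $\ \|\mathbf Z_S-\mathbf x_S\mathbf x_S^*\|\le C'\sqrt{p\ell/m}$.

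(b) $\ \|(\mathbf F-\mathbb E\mathbf F)_{S'}\|+\big|\|\boldsymbol\xi\|^2/m-\mathbb E|\xi_1|^2\big|\le C'\sqrt{p\ell/m}$.

(c) $\ \big|\frac1m\sum_ib_i(|A_{ij}|^2-1)-|x_j|^2\,\mathbb E[b_1(y_1^2-1)]\big|+\big|\|\mathbf b\|^2/m-\mathbb Eb_1^2\big|\le C'\sqrt{\ell/m}$.

This event depends only on the support columns.

*Proof.* A row $\mathbf a^*$ of $\mathbf A$ satisfies $\mathbb E[\mathbf a\mathbf a^*\mid y]=\mathbf I+(y^2-1)\mathbf x\mathbf x^*$, and $y^2$ is standard exponential. This gives $\mathbb E\mathbf Z=\mathbf x\mathbf x^*$ and the mean in (c).

Fix the parameters and a unit test vector. Each quantity is then a centered average of independent variables with subexponential norm at most $C'$. By Bernstein's inequality [24, Thm. 2.8.1], such an average exceeds $t$ with probability at most $4\exp(-m\min\{t,t^2\}/C')$.

Use $1/4$-nets for the test vectors, and a net of mesh $1/(mk)$ for $(\mathbf e,\hat\omega)$. Since $\log(mk)\le2\ell$, there are at most $e^{C'p\ell}$ choices, including the choices of $S$ and $S'$. A union bound, with $t$ a large multiple of $\sqrt{p\ell/m}$, proves the claims on the nets.

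To pass to all $(\mathbf e,\hat\omega)$, note that $R$ is even and real analytic. So $\varphi_{\hat\omega}(h,y)\chi(|h|+y)$ is bounded and Lipschitz in $(\hat\omega,h)$, uniformly in $y$. Except with probability $2e^{-m}$, the support submatrix has norm at most $C'(\sqrt m+\sqrt k)$ [24, Thm. 4.4.5]. The quantities in (b) are then $C'k$-Lipschitz in $(\mathbf e,\hat\omega)$, so the discretization error is at most $C'/m$. $\blacksquare$

Rounding the published columns to multiples of $n^{-10}$ changes $\mathbf Z_S$, and $\boldsymbol\xi$ for given $(\mathbf e,\hat\omega)$, by at most $n^{-5}$. The bounds in Lemma 3 absorb this change. The analysis therefore also applies to the finite-bandwidth implementation.

## Appendix B: Proof of Proposition 1

Following the device of Tropp and Gilbert [23], consider an auxiliary run in which only support indices may be selected. It visits at most $k+1$ sets, and its vectors $\boldsymbol\xi$ depend only on the support columns. Condition on those columns and on the event of Lemma 3. For large $K$ and small $c$, we have $\max_i|b_i|/\|\mathbf b\|\le C'/\sqrt m$.

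For a standard complex Gaussian $a$, a complex $u$ and a real $v<1$,

$$\mathbb E\,e^{2\operatorname{Re}(\bar ua)+v(|a|^2-1)}=\frac{e^{-v}}{1-v}\exp\Big(\frac{|u|^2}{1-v}\Big).$$

Fix $j$ outside the support. Regard $\mathbf g=(\sqrt2U_j,V_j)$ as a vector in $\mathbb R^3$, so that $T_j=\|\mathbf g\|^2/2$. Multiplying the identity over the rows gives

$$\mathbb E\,e^{\langle\boldsymbol\theta,\mathbf g\rangle}\le\exp\big((1+C'\lambda^{-1/2})\|\boldsymbol\theta\|^2/2\big)\qquad\text{for }\|\boldsymbol\theta\|\le2\sqrt{\log n}.$$

Choose a finite set of unit vectors such that every unit vector in $\mathbb R^3$ has inner product at least $1-\gamma/16$ with one of them. Since $\lambda\ge C$, Chernoff's bound in these directions yields

$$\mathbb P\big(T_j\ge(1+\gamma)\log n\big)\le C'n^{-1-\gamma/2}.$$

A union bound over $j$ and the visited sets gives failure probability at most $C'(k+1)n^{-\gamma/2}\le C'n^{-c}$. Outside this event, the actual run coincides with the auxiliary run. $\blacksquare$

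## Appendix C: Proof of Proposition 2

Work on the event of Lemma 3, and put $p=|S|$. All indices $j$ below lie in $\operatorname{supp}(\mathbf x)\setminus S$.

**Step 1: The linear score.** Suppose $p\ge1$. Then $\sqrt{p\ell/m}\le\sqrt{\kappa c}\,E$. By Lemma 3(a), both $\hat\omega$ and $\omega=|\mathbf e^*\mathbf x|^2$ equal $(1\pm C'\sqrt c)E$. The scores $T_j$ do not depend on the phase of $\mathbf e$, so assume $\mathbf e^*\mathbf x=\sqrt\omega$.

With $\mathbf e$ held fixed, represent one row as in (4). Since $e_j=0$, the variable $\overline{A_{1j}}$ equals $x_j\bar g/\sqrt{1-\omega}$ plus a centered variable independent of $(h,g)$. Lemma 1 gives

$$\mathbb EF_j=x_j\sqrt\omega\ \mathbb E\big[\overline{\varphi_\omega}\,\xi_1\big].$$

By (15) and dominated convergence, $\|\xi_1-\varphi_\omega\|_{L^2}\to0$ as $K\to\infty$ and $\hat\omega-\omega\to0$, uniformly on $[0,\bar\eta]$. Together with Lemma 3(b), this shows that $\mathbb E[\overline{\varphi_\omega}\xi_1]$ and $\|\boldsymbol\xi\|^2/m$ are arbitrarily close to $J(E)/E$ when $K$ is large and $c$ is small. Therefore

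$$U_j=\mu_1x_j+\epsilon_j,\qquad|\mu_1|^2=(1\pm\gamma)\,mJ(E),$$

and the sum of $|\epsilon_j|^2$ over any set of at most $p$ indices is at most $C'p\ell$. If $p=0$, the same display holds with $\mu_1=\epsilon_j=0$.

**Step 2: The full score.** Both $\mathbb E[b_1(y_1^2-1)]$ and $\mathbb Eb_1^2$ tend to $1$ as $K\to\infty$. By Lemma 3(c),

$$V_j=\mu_2|x_j|^2+\epsilon_j',\qquad\mu_2^2=(1\pm\gamma)m,\qquad(\epsilon_j')^2\le C'\ell.$$

Define $\rho_j,\zeta_j\ge0$ by $\rho_j^2=\lambda\Delta(E,|x_j|^2)$ and $\zeta_j^2=(|\epsilon_j|^2+(\epsilon_j')^2/2)/\log n$. The triangle inequality gives

$$\sqrt{1-\gamma}\,\rho_j-\zeta_j\le\sqrt{T_j/\log n}\le\sqrt{1+\gamma}\,\rho_j+\zeta_j. \tag{16}$$

Call $j$ *bad* if $\zeta_j>\gamma$, and take $c$ so small that $C'c<\gamma^3$. If $p=0$, no index is bad. If $p\ge1$, any $p$ of the numbers $\zeta_j^2$ sum to at most $C'cp$, so fewer than $p$ indices are bad. In both cases,

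$$\sum_{j\text{ bad}}\zeta_j^2\le C'cp,\qquad\#\{j\text{ bad}\}\le\gamma p. \tag{17}$$

**Step 3: The size bound.** If a selected index is not bad, (16) gives $\rho_j^2\ge(1-\gamma)^2\ge1/2$. By (9), $\Delta(E,|x_j|^2)\le C_J|x_j|^2E^+$. Hence $1\le\kappa\lambda E^+|x_j|^2$. Summing over these indices and adding the bad ones proves (12).

**Step 4: The energy bound.** Suppose $j$ is counted in $\Phi_{\lambda/(1+\varepsilon)}((1+3\gamma)E)$ but is not selected. By (10), $\rho_j^2\ge1+\varepsilon/2$, and so $\rho_j-1\ge\varepsilon\rho_j/6$. Then (16) gives

$$\zeta_j>\rho_j-1-2\gamma\rho_j\ge\varepsilon\rho_j/12.$$

In particular, $j$ is bad, so no such index exists when $p=0$. For $p\ge1$, use $\rho_j^2\ge c_J\lambda E|x_j|^2$ and (17). The total energy of these indices is at most

$$\frac{C'cp}{\lambda E}\le C'c\kappa E\le\gamma E$$

for small $c$. This proves (11). $\blacksquare$

## Appendix D: Proof of Proposition 3

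We use two standard facts. Pinsker's inequality states that $\mathrm{TV}^2\le\mathrm{KL}/2$. Also, if $Y_1,\dots,Y_l$ are independent and $Y$ takes at most $2^{rB}$ values, then

$$\sum_{i=1}^lI(Y_i;Y)\le I(Y_1,\dots,Y_l;Y)\le rB. \tag{18}$$

The idea is to set aside a random reservoir of background columns. The reservoir is large enough to mask the messages of the hidden columns, yet small enough to have little effect on the transcript. The masking step is akin to the entropy criterion for asymptotic invariance of random walks [22].

Given $\pi$, draw a uniform $N$-subset $\mathcal N$ of $[n]\setminus\pi([k])$, and put $\Xi=(\mathbf y,X,\pi,\mathcal N)$. Let $d_t$ be the largest total variation distance, over $H\supseteq H_t$, between the laws of $(\Xi,\tau_{\le t})$ on $\mathbf A^H$ and on $\mathbf A^{H_t}$. Then $d_0=0$. It suffices to show that $d_t-d_{t-1}$ is at most the expression in parentheses in (13).

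**Step 1: Freezing the transcript.** Fix $t$ and $H\supseteq H_t$, and condition on $\Xi$. For each candidate transcript $\tau=(\tau_1,\dots,\tau_t)$, define

$$\Psi_j^\tau(a)=\big(\phi_{l,j}(a,\mathbf y,\tau_{<l})\big)_{l\le t}.$$

Merge these tuples componentwise, using the operations prescribed by $(\mathbf y,\tau)$. By induction on the rounds, the algorithm produces $\tau$ if and only if $\bigoplus_j\Psi_j^\tau(\mathbf A_j)=\tau$. The maps and operations depend on $\tau$ only through $\tau_{<t}$.

Let $\mathcal U=\mathcal N\cup\pi([k]\setminus H_t)$. Let $\Sigma_0^\tau$ and $\Sigma_1^\tau$ be the merge of $\Psi_j^\tau(\mathbf A_j)$ over $j\in\mathcal U$, for the matrices $\mathbf A^{H_t}$ and $\mathbf A^H$ respectively.

The two matrices agree outside $\mathcal U$. Given $\Xi$, those columns are independent of the columns in $\mathcal U$. Hence there is one function $F_\tau\ge0$ such that the conditional probabilities of $\tau$ are

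$$P_0(\tau)=\mathbb EF_\tau(\Sigma_0^\tau),\qquad P_1(\tau)=\mathbb EF_\tau(\Sigma_1^\tau).$$

Namely, $F_\tau(\sigma)$ is the probability that merging $\sigma$ with the remaining messages gives $\tau$.

The function $(P_0(\tau)-F_\tau(\cdot))_+$ takes values in $[0,P_0(\tau)]$. Applying Jensen's inequality and then replacing $\Sigma_1^\tau$ by $\Sigma_0^\tau$, we obtain

$$\mathrm{TV}(P_0,P_1)\le\sum_\tau\mathbb E\big(P_0(\tau)-F_\tau(\Sigma_0^\tau)\big)_++\sum_\tau P_0(\tau)\,f(\Xi,\tau_{<t}), \tag{19}$$

where $f(\Xi,\tau_{<t})\in[0,1]$ is the total variation distance between the laws of $\Sigma_0^\tau$ and $\Sigma_1^\tau$. In these laws, $\tau$ is a fixed parameter. We do not condition on the algorithm producing it.

**Step 2: The reservoir barely affects the transcript.** On $\mathbf A^{H_t}$, the quantity $F_\tau(\Sigma_0^\tau)$ is the probability of $\tau$ given $(\Xi,G_{\mathcal U})$. By Pinsker's and Jensen's inequalities, the first sum in (19) has mean at most

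$$\sqrt{I(\tau_{\le t};G_{\mathcal U}\mid\Xi)/2}.$$

Given $(\mathbf y,X,\pi|_{H_t})$, the transcript is a function of $n'=n-|H_t|$ independent background columns. The set $\mathcal U$ is an independent uniform subset of their positions, of fixed size at most $N+k$. Draw $\lfloor n'/|\mathcal U|\rfloor\ge n'/(2|\mathcal U|)$ disjoint uniform subsets of that size, and apply (18) to them. This gives

$$I(\tau_{\le t};G_{\mathcal U}\mid\Xi)\le\frac{2rB(N+k)}{n-k}.$$

So the first sum in (19) has mean at most $\sqrt{rB(N+k)/(n-k)}$.

**Step 3: Separating the hidden columns.** The mean of the second sum in (19) is $\mathbb Ef(\Xi,\tau_{<t})$, with the transcript generated on $\mathbf A^{H_t}$. Since $0\le f\le1$ and $H_t\supseteq H_{t-1}$, generating it on $\mathbf A^{H_{t-1}}$ instead changes this mean by at most $d_{t-1}$.

For fixed $\tau$, take fresh independent columns $G_j'\sim Q$, and put $\Sigma_{\mathcal N}=\bigoplus_{j\in\mathcal N}\Psi_j^\tau(G_j')$. For $i\notin H_t$, define

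$$f_i(a)=\mathrm{TV}\Big(\Sigma_{\mathcal N}\oplus\Psi^\tau_{\pi(i)}(a),\ \ \Sigma_{\mathcal N}\oplus\Psi^\tau_{\pi(i)}(G'_{\pi(i)})\Big),$$

where both laws are over the fresh columns.

We pass from $\Sigma_1^\tau$ to $\Sigma_0^\tau$ by replacing the columns $X_i$ with background columns, one at a time. By commutativity and associativity, each replacement compares the two variables defining $f_i(X_i)$, after merging both with the same independent variable. Merging cannot increase total variation. Therefore

$$f\le\sum_{i\notin H_t}f_i(X_i). \tag{20}$$

**Step 4: Masking one column.** Now generate the transcript on $\mathbf A^{H_{t-1}}$, and fix $i\notin H_t$. Pinsker's inequality gives

$$\int f_i^2\,dQ\le\tfrac12\,I\Big(G'_{\pi(i)};\ \bigoplus_{j\in\mathcal N\cup\{\pi(i)\}}\Psi_j^\tau(G_j')\Big).$$

Given $\mathbf y$, $\tau_{<t}$ and the set $\mathcal N\cup\{\pi(i)\}$, the position $\pi(i)$ is uniform in that set. By (18), $\mathbb E\int f_i^2\,dQ\le rB/N$.

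The function $f_i$ is determined by $(\mathbf y,X_{H_{t-1}},\pi,\mathcal N,G)$. Given these variables, $X_i$ has density $L=L_{i,H_{t-1}}$. Since $\int L^2\mathbf 1\{L\le L_0\}\,dQ\le L_0$, the Cauchy–Schwarz inequality yields

$$\mathbb Ef_i(X_i)\le\delta_0+\mathbb E\!\int f_i\,L\,\mathbf 1\{L\le L_0\}\,dQ\le\delta_0+\sqrt{rBL_0/N}.$$

Combining this with (19), (20) and Step 2 gives

$$d_t\le d_{t-1}+\sqrt{\frac{rB(N+k)}{n-k}}+k\delta_0+k\sqrt{\frac{rBL_0}N}.$$

Summing over $t$ proves (13). $\blacksquare$

## Appendix E: Proof of Proposition 4

Write $w=w_i$, $\Delta=\Delta(\omega,w)$ and $\varrho^2=w/(1-\omega)$. Since $w\le\sqrt{2\Delta}$, we have $\varrho\le1/10$ for small $\Delta_0$.

Consider one row. In (4), let $\sqrt\omega h$ be the contribution of $H$, and let $\sqrt{1-\omega}g$ be that of the other support columns. If $H=\emptyset$, take $h$ independent of everything else. After a fixed phase rotation, the entry $a$ of $X_i$ has correlation $\varrho$ with $g$. Its density given $g$, relative to the standard complex Gaussian, is

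$$M(a,g)=\frac1{1-\varrho^2}\exp\left(\frac{2\varrho\operatorname{Re}(\bar ag)-\varrho^2(|a|^2+|g|^2)}{1-\varrho^2}\right).$$

Its density given $y$ and the entries indexed by $H$ is therefore $L(a)=\mathbb E[M(a,g)\mid h,y]$. The density $L_{i,H}$ is the product of these densities over the rows.

In the following norms and in $\mathbb E_0$, take $a$ independent of $(h,g)$. Taylor's theorem in $\varrho$ gives

$$M=1+2\varrho\operatorname{Re}(\bar ag)+\varrho^2\big[(|a|^2-1)(|g|^2-1)+\operatorname{Re}(\bar a^2g^2)\big]+\mathcal R,$$

with $\|\mathcal R\|_3\le C'\varrho^3$. Indeed, the third derivative is bounded by a polynomial times $e^{(|a|^2+|g|^2)/9}$, which lies in $L^3$.

Take conditional expectations over $g$. By Lemma 1, the linear term has squared $L^2$ norm exactly $2wJ(\omega)$, and $L^3$ norm at most $C'\sqrt{w\omega}$. The first quadratic term is orthogonal to it. It has squared $L^2$ norm at most $\varrho^4\le w^2+C'w^2\omega$, and $L^3$ norm at most $C'w$. The remaining terms have $L^3$ norm at most

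$$C'(w\sqrt\omega+w^{3/2})\le C'\sqrt{w\Delta}.$$

Using (9) and $\sqrt w\le(2\Delta)^{1/4}$, we conclude that

$$\|L-1\|_2^2\le2\Delta+C'\Delta^{5/4},\qquad\|L-1\|_3^3\le C'\Delta^{3/2}.$$

For $z\ge-1$ and $0<\sigma\le1$,

$$(1+z)^{1+\sigma}\le1+(1+\sigma)z+\tfrac12\sigma(1+\sigma)z^2+|z|^3.$$

This follows from Taylor's theorem for $z\ge0$, and from the binomial series for $z<0$. Since $\mathbb E_0L=1$, the $\sigma$-th moment of $L$ under the true law satisfies

$$\mathbb EL^\sigma=\mathbb E_0L^{1+\sigma}\le\exp\big(\Delta(\sigma+\sigma^2+C'\Delta^{1/4})\big).$$

The rows are independent, and $m\Delta\le(1-\varepsilon/2)\log n$. Markov's inequality with $\sigma=\varepsilon/8$ gives

$$\mathbb P\big(L_{i,H}(X_i)>n^{1-\varepsilon/4}\big)\le n^{-\sigma\varepsilon/4+\sigma^2+C'\Delta^{1/4}}=n^{-\varepsilon^2/64+C'\Delta^{1/4}}.$$

This is at most $n^{-\varepsilon^2/100}$ for small $\Delta_0$. $\blacksquare$
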